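\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\M{{\mathcal M}}
\def\O{{\mathcal O}}
\def\A{{\mathcal A}}
\def\Per{{\mathcal P}}
\def\ZZ{{\mathbb Z}}
\def\QQ{{\mathbb Q}}
\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\XX{{\mathbb X}}
\def\YY{{\mathbb Y}}
\def\sd{{\mathsf d}}
\def\sD{{\mathsf D}}
\def\tD{\widetilde{\mathsf D}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
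\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dgm}{dgm}
\DeclareMathOperator{\Filt}{Filt}

\begin{document}

\title[Fermat distances along a chaotic trajectory]{Fermat distances along a chaotic trajectory: a sharp sampling threshold and a Finsler limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the geometry that the sample Fermat distance learns from a single trajectory of a deterministic system. The system is an exponentially mixing Anosov flow with a smooth invariant density on a $d$-dimensional manifold, observed $n$ times with a time step $\Delta$ that does not resonate with its periodic orbits. We prove that the sample has the same Gromov--Hausdorff limit as an independent sample if and only if $\Delta\gg n^{-1/d}\log n$. Below this threshold it collapses to a point. At the threshold it converges to a Finsler manifold that is not Riemannian, whose metric is given in terms of the density, the vector field and the large deviation rate function of Euclidean first-passage percolation. The persistence diagrams converge accordingly. This justifies Fermat-based persistent homology of delay embeddings for such systems, and shows when a recording has to be down-sampled.
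\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Problem Statement}

Many of the point clouds studied in topological data analysis come from a single recording. A signal is measured at regular intervals, a delay embedding turns it into a sequence of points on an invariant set of a dynamical system, and persistent homology is used to describe that set. The outcome depends on the distance that is placed on the points.

Fern\'andez, Borghini, Mindlin and Groisman \cite{FBMG} proposed the \textit{sample Fermat distance} for this purpose. Given a finite set $\XX_n\subseteq\RR^D$ and $p>1$, it is the least value $d_{\XX_n,p}(x,y)$ of $\sum_i|q_{i+1}-q_i|^p$ over paths from $x$ to $y$ in $\XX_n$. For $n$ independent points with density $f$ on a closed $d$-dimensional manifold $\M$, they proved that
\begin{equation}\label{iid}
\big(\XX_n,\,n^{(p-1)/d}d_{\XX_n,p}\big)\longrightarrow\big(\M,\,\mu\, d_{f,p}\big)
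\end{equation}
in the Gromov--Hausdorff sense. Here $\mu=\mu(p,d)$ is a constant, and the \textit{population Fermat distance} $d_{f,p}$ is the Riemannian distance with length element $f^{-(p-1)/d}|dx|$. They deduced the convergence of persistence diagrams and then applied the method to time series, noting that the independence hypothesis need not hold there.

For a deterministic system that hypothesis fails completely, since the first observation determines all the others. There is also a parameter with no counterpart in \eqref{iid}, the time step between observations. In this article we ask whether \eqref{iid} holds for a trajectory, for which time steps it does, and what replaces it otherwise.

\subsection{Contributions}

We answer these questions for the standard model of a chaotic system with a smooth positive invariant density. Let $\varphi_t$ be an exponentially mixing Anosov flow on $\M\subseteq\RR^D$, with vector field $V$ and invariant density $f$. Draw $x_0$ from $f$ and observe
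\[
\XX_n=\{x_0,\ \varphi_{\Delta_n}x_0,\ \dots,\ \varphi_{(n-1)\Delta_n}x_0\},
\qquad c_0n^{-1/d}\le\Delta_n\le 1/c_0 .
\]
Let $I$ be the lower-tail rate function of Euclidean first-passage percolation. Thus a unit Poisson process allows one to travel a long distance $s$ at cost $\nu s$ with probability $e^{-I(\nu)s+o(s)}$. For $\kappa\in[0,\infty]$, define $\nu_\kappa(x)\in[0,\mu]$ by
\begin{equation}\label{nu}
I(\nu_\kappa(x))=\frac{d-1}{d\,\kappa\,|V(x)|\,f(x)^{1/d}},
\end{equation}
with $\nu_0=0$ and $\nu_\infty=\mu$. Let $\sd_\kappa(x,y)$ be the infimum of $\int F_\kappa(\gamma,\dot\gamma)$ over piecewise smooth curves from $x$ to $y$, where
\begin{equation}\label{finsler}
F_\kappa(x,v)=f(x)^{-(p-1)/d}\,\min_{s\in\RR}\Big\{\nu_\kappa(x)|s|+\mu\Big|v-s\tfrac{V(x)}{|V(x)|}\Big|\Big\}.
\end{equation}

\smallskip
\noindent{\bf Theorem }{\it Suppose that $\Delta_nn^{1/d}/\log n\to\kappa\in[0,\infty]$. If $\kappa>0$, suppose also that $n^{1/d}\dist(P,\Delta_n\ZZ)\to\infty$ for every period $P$ of the flow. Then $(\XX_n,n^{(p-1)/d}d_{\XX_n,p})$ converges in probability, in the Gromov--Hausdorff sense, to
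\begin{itemize}
\item the Riemannian manifold $(\M,\mu\,d_{f,p})$ if $\kappa=\infty$;
\item the Finsler manifold $(\M,\sd_\kappa)$ if $0<\kappa<\infty$;
\item a single point if $\kappa=0$.
\end{itemize}
For almost every constant step $\Delta$, the convergence \eqref{iid} holds for almost every $x_0$.}
\smallskip

The condition on the periods holds for most time steps (Remark \ref{generic}). For $0<\kappa<\infty$, the unit ball of $F_\kappa$ is the convex hull of a round ball and a longer segment in the direction of the flow. It is not an ellipsoid. The limit therefore sees the direction of the flow, although the Fermat distance makes no use of the order of the observations.

\smallskip
\noindent{\bf Corollary }{\it In each of the three regimes, the Vietoris--Rips and \v{C}ech persistence diagrams of the sample converge in probability to those of the limit space.}
\smallskip

It is clear that \eqref{iid} fails when $\Delta_n\ll n^{-1/d}$, because the trajectory itself is then a shortcut. The theorem shows that it already fails when consecutive observations are much farther apart than neighbouring sample points. Here is the reason. Put $r=n^{-1/d}$ and consider a tube of width $r$ around a piece of orbit. The trajectory runs through the tube about $K=\Delta_n/r$ times, and each time it leaves a row of equally spaced points. In units of $r$, the sample in the tube is thus nearly periodic, with period of order $K$. If one period happens to contain a cheap path, the flow copies that path over a macroscopic distance and produces a \textit{highway}. A cost of $\nu$ per unit length has probability about $e^{-I(\nu)K}$, and there are about $r^{-(d-1)}$ tubes. Balancing these two numbers gives \eqref{nu}. Most of the work goes into showing that a deterministic trajectory realizes these rare events, and that no other shortcuts exist.

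\subsection{Applications to Signal Analysis}

The embedding of $\M$ is arbitrary, so the theorem applies to every delay coordinate map that is a smooth embedding \cite{Takens}. Suppose that $n$ evenly spaced points are kept from a recording of duration $\mathcal T=n\Delta_n$. The condition $\kappa=\infty$ then reads
\[
n\ll(\mathcal T/\log\mathcal T)^{d/(d-1)} .
\]
Beyond this size, keeping more points changes the geometry that is learned. Down-sampling, which is used in several of the experiments in \cite{FBMG}, is thus needed for consistency and does more than save computation.

\subsection{Related Work}

Euclidean first-passage percolation is due to Howard and Newman \cite{HN,HN2}. Convergence to $d_{f,p}$ was proved in \cite{HDH,GJS,FBMG}. Later work provides local rates \cite{GLMM}, a study of the parameter $p$ \cite{CFGJPS}, a stable variant \cite{TC} and path-dependent costs \cite{GJW}. The limit theorems in these works concern independent or Poisson samples, and we know of none for the orbit of a dynamical system. Shortest paths in graphs built on a time series are studied through a continuum model in \cite{DHDK} and experimentally in \cite{MMK}. Theiler \cite{Theiler} observed that oversampling distorts estimates of dimension. That effect comes from pairs of points that are close in time, whereas the edges of a highway join points that are far apart in time.

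Several ideas in the proofs are borrowed. The construction of $I$ and the coarse-graining in Lemma \ref{coarse} follow Kesten's treatment of the lattice model \cite{Kesten}. See \cite{Verges} for lower-tail deviations of the whole lattice metric. The balance in \eqref{nu} is of the same kind as in the Erd\H{o}s--R\'enyi law \cite{ER}. Alternating long and short blocks is Bernstein's method. Lemma \ref{decouple} is a functional correlation bound in the spirit of \cite{Lep}, proved by averaging along leaves as in \cite{Dol2}. Bounds on short returns such as Lemma \ref{returns} are standard in Poisson limit theorems for hyperbolic systems \cite{Dol2,CC}. Those theorems do not suffice here, since they describe the sample near a typical point while a highway occupies a vanishing fraction of the sample.

\subsection{Structure of the Paper}

In Section \ref{learning} we prove the main result, Theorem \ref{main}. Section \ref{homology} derives its consequences for metric spaces and persistence diagrams, and computes an example. Appendix \ref{proofs} contains the proofs of the auxiliary results on percolation and on hyperbolic flows.

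\section{Distance Learning from a Single Trajectory}\label{learning}

\subsection{Setting and Main Result}

Throughout, $\M\subseteq\RR^D$ is a smooth closed connected submanifold of dimension $d$, and $p>1$. We write $\beta=(p-1)/d$, $r=n^{-1/d}$ and $\Delta=\Delta_n$. The sample size $n$ may run along any subsequence. We make two assumptions.

\begin{enumerate}
\item[(A1)] $\varphi_t$ is a smooth Anosov flow on $\M$, generated by $V$. It preserves a probability measure $m$ with smooth density $f>0$. For each $\alpha\in(0,1)$ there are $C,c>0$ such that, for all $\alpha$-H\"older functions $g,h$ and all $t\ge0$,
\[
\Big|\int g\cdot h\circ\varphi_t\,dm-\int g\,dm\int h\,dm\Big|\le Ce^{-ct}\|g\|_{C^\alpha}\|h\|_{C^\alpha}.
\]
\item[(A2)] $c_0r\le\Delta\le1/c_0$ for some $c_0>0$, and $\Delta/(r\log n)\to\kappa\in[0,\infty]$.
\end{enumerate}

Assumption (A1) forces $d\ge3$. It holds for all contact Anosov flows, and in particular for geodesic flows in negative curvature \cite{Dol,Liv}. In dimension three it holds for every topologically mixing smooth Anosov flow that preserves a smooth volume \cite{TZ}. The sample is $\XX_n=\{\varphi_{j\Delta}x_0:0\le j<n\}$, where $x_0$ has law $m$.

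\begin{definition}
Let $\Per=\{P>0:\varphi_Px=x\text{ for some }x\in\M\}$. The sequence $(\Delta_n)$ is \textit{non-resonant} if $\dist(P,\Delta_n\ZZ)/r\to\infty$ for every $P\in\Per$.
\end{definition}

\begin{remark}[Most steps are non-resonant]\label{generic}
The set $\Per$ is countable, so a constant step is non-resonant unless it belongs to the countable set $\QQ\Per$. In general, for $\delta>0$ and $s\le P/2$,
\begin{equation}\label{resmeasure}
\mathrm{Leb}\{\Delta\in[\delta,2\delta]:\dist(P,\Delta\ZZ)\le s\}\le\sum_{P/(4\delta)\le j\le3P/(2\delta)}\frac{2s}{j}\le6s .
\end{equation}
If $\delta_n/r\to\infty$, a diagonal argument gives sets $E_n\subseteq[\delta_n,2\delta_n]$, of relative measure tending to $1$, such that every sequence $\Delta_n\in E_n$ is non-resonant. In particular, every value of $\kappa$ is attained by a non-resonant sequence.
\end{remark}

For a path $\gamma=(q_0,\dots,q_k)$, $k\ge0$, in a Euclidean space, put $\cost(\gamma)=\sum_i|q_{i+1}-q_i|^p$ and $v(\gamma)=q_k-q_0$. It is convenient to extend the Fermat distance of a set $S$ to arbitrary endpoints by
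\[
T_S(x,y)=\inf_{\gamma\subseteq S}\big\{2^{p-1}|x-q_0|^p+\cost(\gamma)+2^{p-1}|q_k-y|^p\big\}.
\]
This function equals $d_{S,p}$ on $S\times S$ and decreases when $S$ grows. It satisfies the triangle inequality, because $|q-q'|^p\le2^{p-1}(|q-y|^p+|y-q'|^p)$. We set
\[
\sD_n=r^{1-p}\,T_{\XX_n}.
\]

Let $\Pi$ be a Poisson process of unit intensity in $\RR^d$, and let $T_s=T_\Pi(0,se_1)$. Then $T_s/s\to\mu\in(0,\infty)$ in probability \cite{HN}. For $\nu>0$ define
\[
I(\nu)=\inf_{s>0}-\frac1s\log\PP(T_s\le\nu s).
\]

\begin{proposition}\label{rate}
The infimum is a limit as $s\to\infty$. The function $I$ is convex, vanishes on $[\mu,\infty)$, and is a decreasing homeomorphism from $(0,\mu]$ onto $[0,\infty)$.
\end{proposition}

Hence \eqref{nu} and \eqref{finsler} define continuous functions $\nu_\kappa$ and $F_\kappa$. We have $\sd_\kappa\le\sd_\infty=\mu\,d_{f,p}$. For $\kappa>0$, the distance $\sd_\kappa$ is bi-Lipschitz equivalent to $d_{f,p}$. On the other hand $\sd_0\equiv0$, because $\sd_0$ vanishes along orbits and some orbit is dense.

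\begin{theorem}\label{main}
Assume \textup{(A1)} and \textup{(A2)}. All suprema below are over $\M\times\M$.
\begin{enumerate}[\upshape(i)]
\item $\sup(\sD_n-\sd_\kappa)_+\to0$ in probability. In particular, $\sup\sD_n\to0$ if $\kappa=0$.
\item If $\kappa>0$ and $(\Delta_n)$ is non-resonant, then $\sup|\sD_n-\sd_\kappa|\to0$ in probability.
\item For Lebesgue-almost every constant step $\Delta>0$, we have $\sup|\sD_n-\mu\,d_{f,p}|\to0$ for $m$-almost every $x_0$.
\end{enumerate}
\end{theorem}

Before the proof we collect some auxiliary results. Like Proposition \ref{rate}, they are proved in Appendix \ref{proofs}. The letters $C,c$ denote positive constants that do not depend on $n$ and may change from line to line, and $n$ is always large. An event is \textit{negligible} if its probability is $O(n^{-A})$ for every $A$. We write $\omega_n$ for any deterministic sequence that is $O((\log n)^{-A})$ for every $A$.

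\subsection{Percolation in a Periodic Environment}

Fix $K\in(0,\infty]$. A \textit{class} is a coset of $K\ZZ e_1$ in $\RR^d$, or a single point if $K=\infty$. Let $\Pi_K^a$ be the preimage in $\RR^d$ of a Poisson process of intensity $a$ on the cylinder $\RR^d/K\ZZ e_1$. For $0<\nu\le\mu$ put
\[
\|v\|_\nu=\min_{s\in\RR}\{\nu|s|+\mu|v-se_1|\}\ \ge\ \nu|v|.
\]
The next result says that a cheap path requires one of two events. The first is a deviation along the whole path. The second is a cheap loop around the cylinder.

\begin{proposition}\label{periodic}
Let $0<\nu_*\le\mu$ and $\varepsilon\in(0,1)$. There are $\eta,c,C>0$ such that, for all $\nu\in[\nu_*,\mu]$, $K\ge C$ and $\rho\ge1$, the following holds outside an event of probability at most
\[
C\rho^d\big(e^{-c\rho}+e^{-(I(\nu)+c)K}\big).
\]
If $S$ is the union of $\Pi_K^{1+\eta}$ and at most $\eta\min\{\rho,K\}$ arbitrary further classes, then every path $\gamma$ in $S\cap B(0,4\rho)$ with $|v(\gamma)|\ge\rho$ satisfies $\cost(\gamma)\ge(1-\varepsilon)\|v(\gamma)\|_\nu$.
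\end{proposition}

Periodic environments arise from the flow as follows. For $x\in\M$ put
\[
r_x=(nf(x))^{-1/d},\qquad K_x=\Delta|V(x)|/r_x ,
\]
and identify $V(x)^\perp\subseteq T_x\M$ isometrically with $\RR^{d-1}$. The \textit{coordinates at $x$} are given by the map
\[
(z_1,z')\in\RR\times\RR^{d-1}\ \longmapsto\ \varphi_{r_xz_1/|V(x)|}\big(\exp_x(r_xz')\big).
\]
This is a chart on a neighbourhood of $x$ of fixed size. Fix $t_0>0$, independent of $x$, so small that orbits starting close to $x$ stay in the chart for $|t|\le t_0$. As long as an orbit stays in the chart, $\varphi_{j\Delta}$ acts on it as the translation by $jK_xe_1$. Within distance $o(1)$ of $x$, and uniformly in $x$:
\begin{itemize}
\item the measure $nm$ has density $1+o(1)$ in coordinates;
\item the \textit{rescaled cost} $r^{1-p}\cost(\gamma)$ of a path is $(1+o(1))f(x)^{-\beta}r_x$ times its cost in coordinates.
\end{itemize}
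For $0<\kappa<\infty$, equation \eqref{nu} says that, uniformly in $x$,
\begin{equation}\label{balance}
e^{-I(\nu_\kappa(x))K_x}=r^{d-1+o(1)} .
\end{equation}

\subsection{From One Trajectory to Independent Segments}

We use two classical facts about closed orbits of Anosov flows \cite{Bowen,FH}.

\begin{enumerate}
\item[(F1)] (Closing lemma.) If $t\ge t_0$ and $|\varphi_tz-z|\le\delta$ with $\delta$ small enough, then there are $z'$ and $P$ with $\varphi_Pz'=z'$ and $|z-z'|+|P-t|\le C\delta$.
\item[(F2)] There are at most $Ce^{Ct}$ closed orbits of period at most $t$.
\end{enumerate}

The next lemma controls repeated visits to a small ball.

\begin{lemma}\label{returns}
There are $C,\chi,w_0>0$ with the following property. Let $W\subseteq\M$ be a ball of radius $w\le w_0$, and let $\tau\ge t_0$, $\ell\ge1$ and $k\ge0$. Consider the points $z\in W$ for which there are times $0=s_0<\dots<s_k\le\ell$ with $s_i-s_{i-1}\ge\tau$ and $\varphi_{s_i}z\in W$. They form a set of $m$-measure at most
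\[
Cw^d\big(Ce^{-\chi\tau}+C\ell w\big)^k .
\]
\end{lemma}

From now on we set
\[
G=(\log n)^2,\quad\ell=(\log n)^{2d+4},\quad b=\lceil\ell/\Delta\rceil,\quad b'=\lceil G/\Delta\rceil,\quad N=\Big\lceil\frac n{b+b'}\Big\rceil .
\]
By (A2), $Nb/n\to1$, $b'/b\le CG/\ell$ and $N\ge\sqrt n$. Take independent points $y_1,\dots,y_N$ with law $m$. Take a second family $y'_1,\dots,y'_N$ of the same kind, which may depend on the first. The $i$-th \textit{long block} is $(\varphi_{j\Delta}y_i)_{0\le j<b}$, and the $i$-th \textit{short block} is $(\varphi_{j\Delta}y'_i)_{0\le j<b'}$. List the long and short blocks alternately, and let $\YY_n$ consist of the first $n$ points of the list. Put $\tD_n=r^{1-p}T_{\YY_n}$.

\begin{proposition}\label{blocks}
The variables $x_0$, $(y_i)$ and $(y_i')$ can be coupled so that, outside a negligible event, $\sup|\sD_n-\tD_n|\le1/n$.
\end{proposition}

We may therefore work with $\YY_n$. The last two lemmas show that it contains enough points.

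\begin{lemma}\label{crude}
Outside a negligible event, every point of $\M$ lies within $2\ell r$ of $\YY_n$, and
\[
\tD_n(x,y)\le C\ell^p(|x-y|+r)\qquad\text{for all }x,y\in\M .
\]
\end{lemma}

\begin{lemma}\label{poisson}
Fix $\eta>0$. For a Borel set $\Omega\subseteq\M$, let
\[
\Omega^\circ=\{z\in\Omega:\varphi_{j\Delta}z\notin\Omega\text{ whenever }0<j\Delta\le\ell\}.
\]
On an enlarged probability space there is a Poisson process $\Xi$ on $\Omega^\circ$, of intensity $(1-\eta)nm$, such that $\varphi_{j\Delta}\Xi\subseteq\YY_n$ for all $0\le j\Delta\le1$. The inclusion holds outside an event that is negligible uniformly in $\Omega$.
\end{lemma}

\subsection{The Upper Bound}

Let $\tau_n=(\log\log n)^2$, and let $\O_n$ be the union of the closed orbits of period at most $\tau_n+1$. By (F2), its length is $n^{o(1)}$. Let $W$ be a ball of radius $w\le n^{-c}$ whose centre is at distance at least $Cw$ from $\O_n$. By (F1), no point of $W$ returns to $W$ at a time in $[t_0,\tau_n]$. Lemma \ref{returns} with $k=1$ then gives
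\begin{equation}\label{few}
m\{z\in W:\varphi_tz\in W\text{ for some }t\in[t_0,\ell]\}\le\omega_nw^d .
\end{equation}

We show first that the trajectory does at least as well as an independent sample.

\begin{proposition}\label{riemann}
If $\Delta\ge r\sqrt{\log n}$, then $\PP\big(\sup(\tD_n-\mu\,d_{f,p})>\varepsilon\big)\le\omega_n$ for every $\varepsilon>0$.
\end{proposition}

\begin{proof}
Let $S\M$ be the unit tangent bundle of the Riemannian metric that defines $d_{f,p}$. Let $g_t$ be its geodesic flow, which preserves the Liouville measure. Put $h=r(\log n)^{1/4}$. Call $\xi\in S\M$ \textit{slow} if the $\tD_n$-distance between the base points of $\xi$ and $g_h\xi$ exceeds $(\mu+\varepsilon)h$.

Fix $\xi$ with base point $x$ at distance at least $Ch$ from $\O_n$. In coordinates at $x$, the base point of $g_h\xi$ is a point $z$ with $f(x)^{-\beta}r_x|z|=(1+o(1))h$. Let $\Omega$ be the coordinate ball of radius $R_0|z|$, where $R_0$ is the constant in \eqref{local}. Its diameter is smaller than $K_x$, so no point of $\Omega$ returns to $\Omega$ at a time $j\Delta\in(0,t_0]$. By \eqref{few}, the set $\Omega\smallsetminus\Omega^\circ$ has coordinate volume at most $\omega_n$.

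Thin the process of Lemma \ref{poisson} to coordinate intensity $1-2\eta$, and extend it independently to $\Omega\smallsetminus\Omega^\circ$. We obtain a homogeneous Poisson process on $\Omega$ that is contained in $\YY_n$ with probability at least $1-\omega_n$. For $\eta$ small, the concentration estimate \eqref{local} and a dilation show that $\xi$ is slow with probability at most $\omega_n+C\exp(-c|z|^c)$, which is again of the form $\omega_n$. The vectors $\xi$ that we excluded have measure at most $n^{o(1)}h^{d-1}$.

Let $\Sigma(\xi)$ be $h$ times the number of integers $0\le i\le\diam(\M,d_{f,p})/h$ for which $g_{ih}\xi$ is slow. By invariance of the Liouville measure, $\EE\int\Sigma\le\omega_n$. A ball of radius $\ell^{-2p}$ in $S\M$ has measure at least $\ell^{-C}$. So by Markov's inequality, with probability at least $1-\omega_n$, every such ball contains a vector $\xi'$ with $\Sigma(\xi')\le\ell^{-2p}$.

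Given $x$ and $y$, choose such a $\xi'$ near the initial vector of a minimizing geodesic from $x$ to $y$. The geodesic of $\xi'$ stays within $C\ell^{-2p}$ of the minimizing one. Follow it in steps of length $h$, and use Lemma \ref{crude} for the slow steps and at the two ends. This gives $\tD_n(x,y)\le(\mu+\varepsilon)d_{f,p}(x,y)+C\ell^{-p}$. Since $\varepsilon$ is arbitrary, the result follows.
\end{proof}

We now construct the highways. Fix $\Lambda$ such that $\|D\varphi_t\|^p\le e^{\Lambda t}$ for all $t\ge0$.

\begin{proposition}\label{highway}
Suppose that $\kappa<\infty$ and $\Delta\ge r\sqrt{\log n}$. Let $x\in\M$, $\nu>\nu_\kappa(x)$ and $t\in(0,1]$. Outside a negligible event,
\[
\tD_n(x,\varphi_tx)\le e^{\Lambda t}\,\nu\,f(x)^{-\beta}|V(x)|\,t .
\]
\end{proposition}

\begin{proof}
Let $\theta\in(0,\infty]$ be the right-hand side of \eqref{nu}. Choose $\nu'\in(\nu_\kappa(x),\nu)$, then $\theta'\in(I(\nu'),\theta)$, and then $a>0$ with $\theta'/\theta<1-2a$. Choose $L$ with $\PP(T_L\le\nu'L)>e^{-\theta'L}$. For $R$ large and $\eta$ small, this strict inequality still holds when $\Pi$ is replaced by a Poisson process of intensity $1-2\eta$ on $B(0,R)$.

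\textit{Step 1: many independent tubes.} Put $w=r^a$. The $Cw$-neighbourhood of $\O_n$ has volume at most $n^{o(1)}w^{d-1}=o(w^{d/2})$. Hence there is a point $x'$ outside it with $|x'-x|\le\sqrt w$. Put $K=K_{x'}$. Then $K\to\infty$, $K\le C\log n$, and by the choice of $a$,
\begin{equation}\label{cheap}
e^{-\theta'K}\ge r^{(d-1)(1-2a)} .
\end{equation}
In coordinates at $x'$, let $\Omega=(0,K)\times B^{d-1}(0,w/r_{x'})$. No point of $\Omega$ returns to $\Omega$ at a time $j\Delta\in(0,t_0]$. The sets $\varphi_{j\Delta}(\Omega\smallsetminus\Omega^\circ)$ with $0\le j\Delta\le cw$ are disjoint. They consist of points of $B(x',3w)$ that return to this ball at a time in $[t_0,\ell]$. By \eqref{few},
\[
m(\Omega\smallsetminus\Omega^\circ)\le\omega_n\Delta w^{d-1}\le\omega_nm(\Omega).
\]
By Markov's inequality, $\Omega$ therefore contains $J\ge c(w/r)^{d-1}$ disjoint tubes $(0,K)\times B^{d-1}(\zeta,R)$ in each of which the complement of $\Omega^\circ$ has coordinate volume at most $\omega_n$. Let $\Xi$ be the process of Lemma \ref{poisson}. Its restrictions to the tubes are independent.

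\textit{Step 2: one cheap period.} In such a tube, put $z_i=(R+iL,\zeta)$ for $0\le i\le k=\lfloor(K-2R)/L\rfloor$. For $i<k$, the event
\[
\{T_{\Xi\cap B(z_i,R)}(z_i,z_{i+1})\le\nu'L\},
\]
computed in coordinates, is increasing and has probability at least $e^{-\theta'L}$. By Harris' inequality \cite{LP}, all these events occur with probability at least $e^{-\theta'K}$. By \eqref{cheap}, $Je^{-\theta'K}\ge cr^{-a(d-1)}$. So outside a negligible event they all occur in some tube.

Concatenating the $k$ paths gives a path in $\Xi$ of coordinate cost at most $\nu'K$. If $q$ is its first vertex, its last vertex is at bounded distance from $q+Ke_1=\varphi_\Delta q$. Adding this edge, we obtain a path $\gamma$ from $q$ to $\varphi_\Delta q$ of coordinate cost at most $\nu'K+C$. Its rescaled cost is at most $(1+o(1))\nu'f(x)^{-\beta}|V(x)|\Delta$.

\textit{Step 3: transport by the flow.} The paths $\varphi_{i\Delta}\gamma$, for $0\le i<\lfloor t/\Delta\rfloor$, lie in $\YY_n$ and join end to end. Their edges have length $o(1)$, so each path costs at most $(1+o(1))e^{\Lambda t}$ times as much as $\gamma$. Their concatenation starts within $C\sqrt w$ of $x$ and ends within $C\sqrt w$ of $\varphi_tx$. By Lemma \ref{crude}, these two gaps cost at most $C\ell^p\sqrt w=o(1)$. Since $\nu'<\nu$, the claim follows.
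\end{proof}

\begin{proposition}\label{collapse}
If $\Delta\le r\sqrt{\log n}$, then $\sup\tD_n\to0$ in probability.
\end{proposition}

\begin{proof}
Fix $x$ and construct the tubes of Step 1 above with $a=1/2$ and $R=1$. Now $c\le K\le C\sqrt{\log n}$. Put $\delta=(\log n)^{-1/4}$, and cover the axis of a tube by $k=\lceil K/\delta\rceil$ adjacent cubes of side $K/k\in[\delta/2,\delta]$. All of them meet $\Xi$ with probability at least $(c\delta^d)^k=n^{-o(1)}$. Outside a negligible event this happens in some tube, and it yields a path from a point $q$ to $\varphi_\Delta q$ of coordinate cost at most $CK\delta^{p-1}$. Step 3 gives $\tD_n(x,\varphi_1x)\le C\delta^{p-1}$. The estimates are uniform in $x$. By a union bound over an $r$-net and Lemma \ref{crude}, the inequality holds for all $x$ at once outside a negligible event.

Applying (A1) to two bump functions, we see that any two balls of radius $\ell^{-2p}$ are joined by an orbit segment of duration $\lceil C\log\ell\rceil$. Hence $\sup\tD_n\le C\delta^{p-1}\log\ell+C\ell^{-p}$, which tends to $0$.
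\end{proof}

\subsection{The Lower Bound}

Assume that $\kappa>0$, so that $K_x\ge c\log n$ and $\nu_*=\min\nu_\kappa>0$. Fix $\varepsilon\in(0,1/2)$.

\begin{definition}
The \textit{window} with centre $x$ and scale $\rho$ is the ball $W$ of radius $4\rho$ in coordinates at $x$. Its \textit{core} is the concentric ball of radius $\rho$.
\begin{itemize}
\item $W$ is \textit{resonant} if $\varphi_{j\Delta}W\cap W\ne\emptyset$ for some $j$ with $t_0\le j\Delta\le\tau(\rho)$, where $\tau(\rho)=\chi^{-1}(d+3)\log\rho$.
\item $W$ is \textit{good} if, in coordinates, every path $\gamma$ in $\YY_n\cap W$ with $|v(\gamma)|\ge\rho$ has $\cost(\gamma)\ge(1-\varepsilon)\|v(\gamma)\|_{\nu_\kappa(x)}$. Otherwise it is \textit{bad}.
\end{itemize}
\end{definition}

\begin{lemma}\label{window}
There are $C,c,\rho_0>0$ such that every non-resonant window of scale $\rho\in[\rho_0,(\log n)^2]$ is bad with probability at most $C\rho^d(e^{-c\rho}+r^{d-1+c})$.
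\end{lemma}

\begin{proof}
Put $K=K_x$, and let $\eta$ be given by Proposition \ref{periodic}. Two points of the same block that lie in $W$ are separated in time by less than $t_0$ or by more than $\tau(\rho)>2t_0$. The first relation is thus an equivalence relation, and we call its equivalence classes \textit{passages}. The points of a passage lie in a single coset of $K\ZZ e_1$. We compare the first passages of the long blocks with a periodic Poisson process, and show that there are few other passages.

\textit{First passages.} The first point in $W$ of a long block, if there is one, is either the initial point of the block or a point of $W\smallsetminus\varphi_\Delta W$. Its law is therefore bounded by $m|_W+b\,m|_{W\smallsetminus\varphi_\Delta W}$. A class meets $W$ in at most $C\rho$ points. Since $W$ is convex in coordinates, a class meets $W\smallsetminus\varphi_\Delta W$ in at most one point. The projection of this law to the cylinder thus has density at most
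\[
(1+o(1))\frac{b+C\rho}{n}=\frac{1+o(1)}N .
\]
Extend $(y_i)$ to an infinite independent sequence, and use a Poisson number of long blocks with mean $N+N^{2/3}$. The projections of their first points form a Poisson process of intensity at most $1+\eta$. The number of blocks is at least $N$ outside a negligible event. Hence, outside that event, all first passages of long blocks lie in a copy of $\Pi_K^{1+\eta}$.

\textit{Other passages.} Let $Z$ count the passages of long blocks other than the first ones, and let $Z'$ count all passages of short blocks. The window lies in a ball of radius $w=C\rho r$. If $\rho_0$ is large, then $Ce^{-\chi\tau(\rho)}+C\ell w\le\rho^{-d-2}$. Apply Lemma \ref{returns} and take a union bound over the time of the first visit. We find that a long block has at least $k+1$ passages with probability at most $Cbw^d\rho^{-(d+2)k}$. The same holds for a short block, with $b'$ in place of $b$. The blocks of each family are independent, so
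\[
\EE\rho^Z\le\exp\big(CNbw^d\rho^{-d-1}\big)\le C,\qquad
\EE\rho^{Z'}\le\exp\big(CNb'w^d\rho\big)\le\exp\big(C\rho^{d+1}G/\ell\big)\le C .
\]
Since $K\ge c\log n$, for $\rho_0$ large we get
\[
\PP\big(Z+Z'>\eta\min\{\rho,K\}\big)\le C\rho^{-\eta\rho/2}+C\rho^{-\eta K/2}\le Ce^{-c\rho}+Cr^d .
\]

It remains to apply Proposition \ref{periodic} with $\nu=\nu_\kappa(x)$. We have $e^{-(I(\nu)+c)K}\le r^{d-1+c'}$ for some $c'>0$. This follows from \eqref{balance} if $\kappa<\infty$, and from $K/\log n\to\infty$ if $\kappa=\infty$.
\end{proof}

This bound does not rule out bad windows. What it controls is the sum of their diameters, and that is enough. Near a short closed orbit the large windows may be resonant, so we let the scale depend on the position.

\begin{proposition}\label{lower}
Suppose that $\kappa>0$ and that $(\Delta_n)$ is non-resonant. For every sufficiently large constant $\rho_1$ there are random variables $H_n\ge0$, with $\EE H_n\le Ce^{-c\rho_1}+r^c$ for large $n$, such that outside a negligible event
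\[
\tD_n\ge(1-2\varepsilon)\,\sd_\kappa-CH_n-r^c\qquad\text{on }\M\times\M .
\]
The constants $C,c$ do not depend on $\rho_1$. If no window of scale at most $(\log n)^2$ is resonant, then $\EE H_n\le r^c$.
\end{proposition}

\begin{proof}
\textit{Step 1: the cover.} We use the scales $\rho=2^i\rho_1\le(\log n)^2$, $i\ge0$, and call the largest one $\rho_2$. For each scale, choose $c\rho r$-separated centres whose cores cover $\M$.

By (F1), a resonant window of scale $\rho$ lies within $C\rho r$ of a closed orbit that has a period $P$ with
\begin{equation}\label{resonance}
P\le\tau(\rho)+1,\qquad\dist(P,\Delta\ZZ)\le C\rho r .
\end{equation}
Only finitely many periods are smaller than $\tau(\rho_1)+2$. By non-resonance, no window of scale $\rho_1$ is resonant once $n$ is large. We can therefore \textit{assign} to each $y\in\M$ a non-resonant window from our family whose core contains $y$, of the largest possible scale.

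There are at most $Cn$ assigned windows of scale $\rho_2$. If the window assigned to $y$ has scale $\rho<\rho_2$, then $y$ lies in a resonant window of scale $2\rho$. So $y$ is within $C\rho r$ of the closed orbits of period at most $\tau(2\rho)+1$, whose total length is at most $\rho^C$ by (F2). Hence there are at most $\rho^C/r$ assigned windows of scale $\rho$.

Let $H_n$ be the sum of $\rho r$ over the assigned windows that are bad. By Lemma \ref{window},
\[
\EE H_n\le\sum_{\rho_1\le\rho<\rho_2}C\rho^C\big(e^{-c\rho}+r^{d-1+c}\big)+Cr^{1-d}\rho_2^{d+1}\big(e^{-c\rho_2}+r^{d-1+c}\big).
\]
Since $\rho_2\ge\frac12(\log n)^2$, this gives the stated bound. The sum over $\rho<\rho_2$ is absent if no window is resonant.

\textit{Step 2: cutting a path.} Let $\gamma$ be a path in $\YY_n$. We cut it into consecutive pieces, beginning at its first vertex. Suppose that a piece starts at $q$. Let $W$ be the window assigned to $q$, with centre $x$ and scale $\rho$. If $W$ is bad, we first advance to the last visit of $\gamma$ to the core of $W$. In either case we then advance to the first vertex $q'$ outside the coordinate ball of radius $2\rho$, and end the piece there. If there is no such vertex we stop, and the endpoint of $\gamma$ is within $C\rho_2r$ of $q$. There are three kinds of pieces.
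\begin{itemize}
\item $q'\notin W$. The last edge has length $h\ge c\rho r$, so its rescaled cost is at least $(c\rho_1)^{p-1}h$. On the other hand $\sd_\kappa(q,q')\le C(h+\rho r)\le Ch$. For $\rho_1$ large, the rescaled cost of the piece is at least $\sd_\kappa(q,q')$.
\item $q'\in W$ and $W$ is good. The piece lies in $W$, and its coordinate displacement $v$ satisfies $|v|\ge\rho$. By continuity of $F_\kappa$, we have $\sd_\kappa(q,q')\le(1+o(1))f(x)^{-\beta}r_x\|v\|_{\nu_\kappa(x)}$. So the rescaled cost of the piece is at least $(1-2\varepsilon)\sd_\kappa(q,q')$.
\item $q'\in W$ and $W$ is bad. Then $\sd_\kappa(q,q')\le C\rho r$. The path never returns to the core of $W$, so this happens at most once for each $W$.
\end{itemize}
Summing over the pieces gives $\tD_n\ge(1-2\varepsilon)\sd_\kappa-CH_n-C\rho_2r$ on $\YY_n\times\YY_n$. Lemma \ref{crude} extends this to $\M\times\M$, with a further error of at most $C\ell^{p+1}r$.
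\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{blocks}, we may replace $\sD_n$ by $\tD_n$ in every estimate of a probability.

(i) If $\kappa=\infty$, this is Proposition \ref{riemann}. Let $\kappa<\infty$. By Proposition \ref{collapse} and by passing to a subsequence, we may assume that $\Delta\ge r\sqrt{\log n}$. Define
\[
\overline{\sD}(x,y)=\inf\{s:\PP(\tD_n(x,y)>s)\to0\}.
\]
This function is symmetric and satisfies the triangle inequality. By Proposition \ref{riemann}, $\overline{\sD}\le\mu\,d_{f,p}$. By Proposition \ref{highway} and continuity,
\[
\overline{\sD}(x,\varphi_tx)\le\nu_\kappa(x)f(x)^{-\beta}|V(x)|\,|t|+o(t)\qquad\text{as }t\to0 .
\]
Let $\gamma$ be a smooth curve with $\gamma(0)=x$ and $\dot\gamma(0)=v$, and let $s\in\RR$. For $t>0$, the point $\gamma(t)$ is at distance $t\,\big|v-sV(x)/|V(x)|\big|+o(t)$ from $\varphi_{st/|V(x)|}x$. Choosing the best $s$ gives $\overline{\sD}(x,\gamma(t))\le tF_\kappa(x,v)+o(t)$. Thus, along any piecewise smooth curve, the Lipschitz function $t\mapsto\overline{\sD}(\gamma(0),\gamma(t))$ has derivative at most $F_\kappa(\gamma,\dot\gamma)$ almost everywhere. It follows that $\overline{\sD}\le\sd_\kappa$. To make the bound uniform, apply it on a fine finite net and use Proposition \ref{riemann} to reach the net.

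(ii) Apply Proposition \ref{lower} and Markov's inequality. Let $n\to\infty$, then $\rho_1\to\infty$, and then $\varepsilon\to0$. Together with (i), this proves the claim.

(iii) By (F2), $\sum_{P\in\Per}e^{-C_1P}<\infty$ for some $C_1$. By \eqref{resmeasure} and the Borel--Cantelli lemma, almost every $\Delta$ satisfies $\dist(P,\Delta\ZZ)\ge c(\Delta)e^{-C_1P}$ for all $P\in\Per$, with $c(\Delta)>0$. For such a $\Delta$ and large $n$, condition \eqref{resonance} cannot hold with $\rho\le(\log n)^2$, so no window is resonant. Propositions \ref{riemann} and \ref{lower} then give
\[
\PP\big(\sup|\sD_n-\mu\,d_{f,p}|>\varepsilon\big)\le\omega_n\qquad\text{for every }\varepsilon>0 .
\]
For each $\delta>0$ this is summable along $n_k=\lfloor(1+\delta)^k\rfloor$, so the convergence is almost sure along $(n_k)$. Since the step is constant, $T_{\XX_n}$ decreases with $n$. Hence
\[
(n_k/n_{k+1})^\beta\,\sD_{n_{k+1}}\le\sD_n\le(n_{k+1}/n_k)^\beta\,\sD_{n_k}\qquad\text{for }n_k\le n\le n_{k+1}.
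\]
Letting $\delta\to0$ along a sequence completes the proof.
\end{proof}

\section{Fermat-based Persistent Homology of a Trajectory}\label{homology}

\subsection{Convergence of Persistence Diagrams}

Let $\Filt$ denote the Vietoris--Rips or the \v{C}ech filtration, $\dgm$ the persistence diagram over a fixed field, and $d_b$ the bottleneck distance. The stability theorem \cite{CDSO} states that
\[
d_b\big(\dgm\Filt(X),\dgm\Filt(Y)\big)\le2\,d_{GH}(X,Y)
\]
for compact metric spaces $X$ and $Y$. Recall that $\sD_n=n^{(p-1)/d}d_{\XX_n,p}$ on $\XX_n$. We regard $(\M,\sd_0)$ as a single point.

\begin{corollary}\label{diagrams}
Assume \textup{(A1)} and \textup{(A2)}. If $\kappa>0$, assume also that $(\Delta_n)$ is non-resonant. Then, in probability,
\[
d_{GH}\big((\XX_n,\sD_n),(\M,\sd_\kappa)\big)\to0,\qquad
d_b\big(\dgm\Filt(\XX_n,\sD_n),\dgm\Filt(\M,\sd_\kappa)\big)\to0 .
\]
For almost every constant step, both limits hold almost surely.
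\end{corollary}

\begin{proof}
We have $\sD_n(x,x)\ge\dist(x,\XX_n)^p$, so by Theorem \ref{main} the Hausdorff distance between $\XX_n$ and $\M$ tends to $0$. Match each point of $\M$ with a nearest sample point. By Theorem \ref{main} again, the distortion of this correspondence tends to $0$. This proves the first limit, and stability gives the second.
\end{proof}

\subsection{Sharpness of the Threshold}

\begin{corollary}\label{sharp}
Assume \textup{(A1)}, and let $(\Delta_n)$ be bounded and non-resonant. Then \eqref{iid} holds in probability if and only if $\Delta_nn^{1/d}/\log n\to\infty$.
\end{corollary}

\begin{proof}
Non-resonance implies $\Delta_n/r\to\infty$, so every subsequence has a further subsequence that satisfies (A2). By Corollary \ref{diagrams}, it suffices to show that $(\M,\sd_\kappa)$ is not isometric to $(\M,\sd_\infty)$ when $\kappa<\infty$. The natural map $(\M,\sd_\infty)\to(\M,\sd_\kappa)$ is a $1$-Lipschitz surjection. It strictly decreases the distance from $x$ to $\varphi_tx$ for small $t>0$, because $\nu_\kappa<\mu$. But a $1$-Lipschitz surjection between isometric compact metric spaces preserves distances \cite[Section 1.6]{BBI}.
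\end{proof}

The change of geometry can be seen in the persistence diagram, for every finite $\kappa$.

\begin{example}[Geodesic flow]
Let $\M$ be the unit tangent bundle of a closed oriented hyperbolic surface $\mathcal S$ of genus $g$. Give it the Sasaki metric, embed it isometrically in some $\RR^D$, and let $\varphi_t$ be the geodesic flow. Then $|V|=1$ and $f$ is constant, so $\nu_\kappa$ is constant. Let $\kappa>0$.

The projection $\M\to\mathcal S$ is $1$-Lipschitz and induces an isomorphism on $H_1(\,\cdot\,;\QQ)$. A shortest basis of $H_1(\mathcal S;\QQ)$ consists of closed geodesics, of lengths $l_1\le\dots\le l_{2g}$, and these lift to closed orbits. We have $F_\kappa(x,v)\ge\nu_\kappa f^{-\beta}|v|$, with equality in the direction of the flow. So a shortest basis for $(\M,\sd_\kappa)$ has lengths $\nu_\kappa f^{-\beta}l_i$.

By a theorem of Virk \cite{Virk}, the degree-one Vietoris--Rips diagram of a compact, locally contractible geodesic space has one point $(0,l/3)$ for each length $l$ in a shortest homology basis. Over $\QQ$, the degree-one diagram of the trajectory therefore converges to
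\[
\big\{\big(0,\ \nu_\kappa f^{-\beta}l_i/3\big):1\le i\le2g\big\}.
\]
Compared with an independent sample, every bar is shortened by the factor $\nu_\kappa/\mu$. This factor increases continuously from $0$ to $1$ as $\kappa$ goes from $0$ to $\infty$.
\end{example}

\section{Conclusions and Future Work}

For exponentially mixing Anosov flows with a smooth invariant density, one trajectory carries the same Fermat geometry as an independent sample exactly when its non-resonant time step is much larger than $n^{-1/d}\log n$. For smaller steps, rare configurations are copied by the flow and become part of the limit.

The result has three limitations. First, non-resonance is used only in the lower bound, and we do not know whether it can be removed. We expect that a resonant closed orbit can carry a highway of its own. Second, the observations are free of noise, and noise of size $n^{-1/d}$ would disturb the periodic structure. Third, the invariant measure has a smooth density, which excludes dissipative systems such as the Lorenz flow. For those systems even the correct normalization remains to be found.

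\appendix
\section{Proof of Auxiliary Results}\label{proofs}

\subsection{Percolation Estimates}

We use the Mecke formula and Harris' inequality for Poisson processes \cite{LP}. We also use the BK inequality \cite{vdB}: the probability that several increasing events occur on disjoint sets of points is at most the product of their probabilities.

Howard and Newman consider the passage time between the points of $\Pi$ nearest to $0$ and to $se_1$. It differs from $T_s$ by at most $2^{p-1}(\dist(0,\Pi)^p+\dist(se_1,\Pi)^p)$. Their concentration theorem \cite[Section 2]{HN2} therefore implies that for every $\varepsilon>0$ there are $C\ge1$ and $c\in(0,1)$ with
\begin{equation}\label{HN}
\PP(|T_s-\mu s|\ge\varepsilon s)\le C\exp(-s^c)\qquad\text{for all }s\ge0 .
\end{equation}

For each $a>0$ there is $\lambda$ such that $\int_{\RR^d}e^{a|z|-\lambda|z|^p}dz\le1/2$. By the Mecke formula,
\begin{equation}\label{mecke}
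\EE\sum_\gamma e^{a|v(\gamma)|-\lambda\cost(\gamma)}\le\sum_{k\ge1}2^{-k}=1,
\end{equation}
where the sum is over paths $(0,q_1,\dots,q_k)$ with distinct $q_i\in\Pi$. In particular, the infimum defining $T_s$ is almost surely attained. Since $a|z|-\lambda|z|^p$ is bounded above, we can add a last edge to $se_1$ and obtain
\begin{equation}\label{smallnu}
\PP(T_s\le t)\le Ce^{\lambda t-as}.
\end{equation}
Taking $a=1$ in \eqref{mecke}, we also see that a path from $0$ of cost at most $(\mu+1)s$ leaves $B(0,R_0s)$ with probability at most $e^{-s}$, where $R_0=\lambda(\mu+1)+1$. Together with \eqref{HN}, this gives
\begin{equation}\label{local}
\PP\big(T_{\Pi\cap B(0,R_0s)}(0,se_1)>(\mu+\varepsilon)s\big)\le C\exp(-s^c).
\end{equation}

Given a periodic process $\Pi_K^a$, the \textit{defect} $z(\gamma)$ of a path $\gamma$ in $\RR^d$ is the least number of vertices that must be marked so that the unmarked ones are points of $\Pi_K^a$ in pairwise different classes. A path of small defect does not use the same randomness twice, except at a few vertices.

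\begin{lemma}\label{coarse}
There is $C_0=C_0(d,p)$ with the following property. Let $\sigma\in(0,\mu]$, $\lambda>0$, $\varepsilon\in(0,1)$, $A\ge1$ and $L\ge2\sqrt d$ satisfy
\begin{gather}
\PP(T_s\le t)\le Ae^{\lambda(t-\sigma s)}\qquad\text{for }0\le s\le2L,\ t\ge0,\label{hyp1}\\
\frac{Ae^{C_0\lambda}(5L)^d}{1-e^{-\varepsilon\lambda}}\sum_{u\in\ZZ^d,\ |u|\ge L/2}e^{-\varepsilon\lambda\sigma|u|}\le\frac14 .\label{hyp2}
\end{gather}
Then there is $C$ such that, for all $K\in(4L,\infty]$ and every axis-parallel unit cube $Q$,
\[
\EE\sup_\gamma\exp\Big((1-\varepsilon)\lambda\sigma|v(\gamma)|-(1+\varepsilon)\lambda\cost(\gamma)-Cz(\gamma)\Big)\le C .
\]
The supremum is over all paths starting in $Q$, and the defect refers to $\Pi_K^1$.
\end{lemma}

\begin{proof}
We may assume that $Q$ is centred at $0$. Mark $z(\gamma)$ vertices as in the definition, and split the vertices of $\gamma$ into consecutive disjoint pieces as follows. A marked vertex is a piece by itself. A piece that starts at an unmarked vertex $q$ continues as long as the vertices are unmarked and within distance $L$ of $q$.

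Let $k$ be the number of pieces. Let $u_i$ and $u_i'$ be lattice points nearest to the first and last vertices of the $i$-th piece, with $u_1=0$, and put $u_{k+1}=u_k'$. For a marked piece take $u_i'=u_i$ and $t_i=0$. For an unmarked piece, let $t_i$ be its cost plus $d^{p/2}$, rounded up to an integer. Call an unmarked piece \textit{long} if $|u_{i+1}-u_i|\ge L/2$. A piece that is not long is marked, or precedes a marked piece, or is the last one. So at most $2z(\gamma)+1$ pieces are not long.

The \textit{skeleton} of $\gamma$ is the sequence $(u_i,u_i',t_i)_{i\le k}$, together with the list of marked pieces. An unmarked piece witnesses the increasing event
\[
\{T_{\Pi^1_K\cap B(u_i,2L)}(u_i,u_i')\le t_i\}.
\]
The ball projects injectively to the cylinder, so this event has probability at most $\PP(T_{|u_i-u_i'|}\le t_i)$. Different pieces use different points of the cylinder. By the BK inequality and \eqref{hyp1}, a given skeleton is realized by some path with probability at most
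\[
\prod_{i\le k}Ae^{\lambda(t_i-\sigma|u_i-u_i'|)} .
\]
Applying $h^p\ge\mu h-C(d,p)$ to the edges between pieces, we get
\[
\cost(\gamma)\ge\sum_{i\le k}\big(t_i+\sigma|u_i'-u_{i+1}|-C(d,p)\big),\qquad
|v(\gamma)|\le\sqrt d+\sum_{i\le k}|u_{i+1}-u_i| .
\]
Multiply the probability of a skeleton by the resulting bound on $\exp\big((1-\varepsilon)\lambda\sigma|v(\gamma)|-(1+\varepsilon)\lambda\cost(\gamma)\big)$. For a suitable $C_0$, the product is at most
\[
\prod_{i\le k}Ae^{C_0\lambda}\exp\big(-\varepsilon\lambda t_i-\varepsilon\lambda\sigma|u_{i+1}-u_i|\big).
\]

Given $u_i$, there are at most $(5L)^d$ choices of $u_i'$. By \eqref{hyp2}, the sum of the $i$-th factor over $(u_i',t_i,u_{i+1})$ is at most $1/4$ for a long piece. For the other pieces it is at most a finite constant $B\ge1$. Give each piece that is not long the extra weight $1/(4B)$. The sum over all skeletons is then at most $\sum_{k\ge1}2^{-k}=1$, while the total extra weight of a path is at least $(4B)^{-2z(\gamma)-1}$. This proves the lemma.
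\end{proof}

\begin{proof}[Proof of Proposition \ref{rate}]
By the triangle inequality and Harris' inequality,
\[
\PP(T_{s+s'}\le t+t')\ge\PP(T_s\le t)\,\PP(T_{s'}\le t').
\]
For $\nu>0$, the probability $\PP(T_s\le\nu s)$ is bounded below on compact subsets of $\{s>0\}$, since the segment may be covered by closely spaced points. By Fekete's lemma, the infimum is a finite limit. The same inequality shows that $I$ is convex, and hence continuous. By \eqref{HN} and continuity, $I=0$ on $[\mu,\infty)$. By \eqref{smallnu}, $I(\nu)\ge a-\lambda\nu$. As $a$ is arbitrary, $I(\nu)\to\infty$ when $\nu\to0$. By convexity, it remains to show that $I(\nu)>0$ for $\nu<\mu$.

Choose $\sigma<\mu$ and $\varepsilon$ with $(1+\varepsilon)\nu<(1-\varepsilon)\sigma$. By \eqref{HN}, $\PP(T_s\le\sigma s)\le Ae^{-s^c}$ for some $A\ge1$. Put $\lambda=(2L)^{c-1}/\sigma$. Then \eqref{hyp1} holds. Indeed, it is trivial for $t\ge\sigma s$, and otherwise it follows from $\lambda\sigma s\le s^c$. The left-hand side of \eqref{hyp2} is at most $L^Ce^{-c'L^c}$, so \eqref{hyp2} holds for large $L$. If $T_s\le\nu s$, there is a path from $0$ to $se_1$ of cost at most $\nu s$ and defect at most $2$. Lemma \ref{coarse} with $K=\infty$ and Markov's inequality give
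\[
I(\nu)\ge\lambda\big((1-\varepsilon)\sigma-(1+\varepsilon)\nu\big)>0 .\qedhere
\]
\end{proof}

A second application of Lemma \ref{coarse} gives the exact exponent.

\begin{lemma}\label{fresh}
Let $0<\nu<\mu$ and $0<\theta<I(\nu)$. There are $\eta,C>0$ such that the following holds for $\Pi_K^{1+\eta}$, for all $K\ge C$, $s>0$ and $\rho\ge1$. The probability that some path starting in $B(0,4\rho)$ satisfies
\[
|v(\gamma)|\ge s,\qquad\cost(\gamma)\le\nu|v(\gamma)|,\qquad z(\gamma)\le\eta s+1
\]
is at most $C\rho^de^{-\theta s}$.
\end{lemma}

\begin{proof}
Let $-\lambda<0$ be a subgradient of $I$ at $\nu$, and put $\sigma=\nu+I(\nu)/\lambda$. Then $I(y)\ge\lambda(\sigma-y)$ for all $y>0$. Taking $y=\mu$ shows that $\sigma\le\mu$. Since $\PP(T_s\le t)\le e^{-sI(t/s)}$, condition \eqref{hyp1} holds with $A=1$ for every $L$. For any $\varepsilon$, condition \eqref{hyp2} holds when $L$ is large.

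Dilate by $(1+\eta)^{1/d}$ to return to unit intensity. For the image of a path as in the statement, the exponent in Lemma \ref{coarse} is at least
\[
\lambda\big((1-\varepsilon)\sigma-(1+\varepsilon)(1+\eta)^{p/d}\nu\big)|v(\gamma)|-C(\eta s+1).
\]
Since $\lambda(\sigma-\nu)=I(\nu)>\theta$, this is at least $\theta s-C$ if first $\varepsilon$ and then $\eta$ are chosen small. We conclude by Markov's inequality and a union bound over $C\rho^d$ unit cubes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{periodic}]
By compactness and Proposition \ref{rate}, there are a finite set $\mathcal N\subseteq(0,\mu)$ and $c>0$ with the following property. For each $\nu\in[\nu_*,\mu]$, some $\nu'\in\mathcal N$ satisfies $\nu'\ge(1-\varepsilon/2)\nu$ and $I(\nu')\ge I(\nu)+2c$.

We apply Lemma \ref{fresh} twice. The first time we use the cost $(1-\varepsilon/2)\mu$ and $s=s_0:=\varepsilon\nu_*\rho/(2\mu)$. The second time we use the cost $\nu'$, with $\theta=I(\nu')-c$ and $s=K$. For $\eta$ small, we find that outside an event of the stated probability, every path $\gamma'$ that starts in $B(0,4\rho)$ and has defect at most $\eta\min\{\rho,K\}+1$ satisfies
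\begin{align}
\cost(\gamma')&\ge(1-\varepsilon/2)\,\mu|v(\gamma')|-\mu s_0,\label{arc}\\
\cost(\gamma')&\ge(1-\varepsilon/2)\,\nu|v(\gamma')|\qquad\text{if }|v(\gamma')|\ge K.\label{loop}
\end{align}

Let $\gamma$ be as in the statement. Project it to the cylinder, keeping the vector of each edge, and erase loops in the order in which they appear. This partitions the edges into one self-avoiding path and a number of simple loops. Lift each of these to $\RR^d$, starting from a vertex of $\gamma$. We obtain paths $\gamma_0,\gamma_1,\dots,\gamma_k$ in $S$, where $\gamma_0$ is the lift of the self-avoiding path. Each of them visits a class at most once, apart from the last vertex of a loop. So each has defect at most $\eta\min\{\rho,K\}+1$.

The costs and the displacements of the $\gamma_i$ add up to those of $\gamma$, and $v(\gamma_i)\in K\ZZ e_1$ for $i\ge1$. Apply \eqref{arc} to $\gamma_0$, and \eqref{loop} to the loops with nonzero displacement. This gives
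\[
\cost(\gamma)\ge\Big(1-\frac\varepsilon2\Big)\Big(\mu|v(\gamma_0)|+\nu\sum_{i\ge1}|v(\gamma_i)|\Big)-\mu s_0\ge\Big(1-\frac\varepsilon2\Big)\|v(\gamma)\|_\nu-\frac\varepsilon2\nu_*\rho .
\]
Since $\|v(\gamma)\|_\nu\ge\nu_*\rho$, the proof is complete.
\end{proof}

\subsection{Dynamical Estimates}

Besides (F1) and (F2), we use the following standard properties of a smooth Anosov flow with a smooth invariant measure \cite{AS,FH}. They also hold for the reversed flow.

\begin{enumerate}
\item[(F3)] The strong unstable leaves are uniformly smooth and uniformly transverse to $V$. For some $\chi>0$ and all $t\ge0$, the map $\varphi_{-t}$ multiplies distances in these leaves by at most $Ce^{-\chi t}$. Its leafwise Jacobian varies by at most a factor $C$ on any leaf ball of radius $1$.
\item[(F4)] $\M$ is covered by finitely many small open boxes with bi-H\"older coordinates $(u,s)\in U\times S$, where $U$ and $S$ are Euclidean balls. The \textit{plaques} $U\times\{s\}$ are pieces of strong unstable leaves, and the sets $\{u\}\times S$ are pieces of weak stable leaves. In a box, $dm=J(u,s)\,du\,ds$ with $J$ H\"older and bounded below, and $du$ is comparable with the volume of the plaques.
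\end{enumerate}

\begin{proof}[Proof of Lemma \ref{returns}]
Let $\widehat W=\varphi_{[-t_0,0]}W$. This set lies within $Cw$ of an orbit segment of duration $t_0$. By transversality, there are $C_1,\varepsilon_1>0$ such that $\widehat W$ meets every unstable ball of radius $\varepsilon_1$ in a set of leaf diameter less than $C_1w$. For integers $0<j_1<\dots<j_k$, let $\pi(j_1,\dots,j_k)$ be the supremum, over unstable balls $B$ of radius $C_1w$, of the fraction of the volume of $B$ occupied by
\[
E=\{z:\varphi_{j_it_0}z\in\widehat W\text{ for all }i\}.
\]
For the empty sequence put $\pi=1$. We claim that
\begin{equation}\label{recursion}
\pi(j_1,\dots,j_k)\le C\big(e^{-\chi j_1t_0}+w\big)\,\pi',\qquad\pi'=\pi(j_2-j_1,\dots,j_k-j_1).
\end{equation}

Put $t=j_1t_0$, and let $\{z_a\}$ be a maximal $\varepsilon_1$-separated subset of $\varphi_tB\cap\widehat W$ in the leaf metric. The unstable balls $B_a$ of radius $C_1w$ around the points $z_a$ cover $\varphi_tB\cap\widehat W$. The set $\varphi_tE$ occupies a fraction at most $\pi'$ of each $B_a$. The concentric balls $B_a'$ of radius $R=\min\{\varepsilon_1/2,we^{\chi t}\}\ge w$ are disjoint. By (F3), their preimages lie within $Cw$ of $B$, and so have total volume at most $C\operatorname{vol}(B)$. By the bound on the Jacobian,
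\[
\operatorname{vol}(E\cap\varphi_{-t}B_a)\le C\pi'\,\frac{\operatorname{vol}(B_a)}{\operatorname{vol}(B_a')}\operatorname{vol}(\varphi_{-t}B_a')\le C\pi'\,\frac wR\operatorname{vol}(\varphi_{-t}B_a').
\]
Summing over $a$ proves \eqref{recursion}.

A plaque that meets $W$ does so inside an unstable ball of radius $C_1w$, and it meets the doubled ball $2W$ in a set of comparable volume. Integrating over plaques with (F4) gives $m(E\cap W)\le C\pi(j_1,\dots,j_k)\,m(2W)$. A point as in the statement belongs to $E$ for $j_i=\lfloor s_i/t_0\rfloor$, and the gaps $j_i-j_{i-1}$ lie between $\lfloor\tau/t_0\rfloor\ge1$ and $\ell/t_0$. We conclude by iterating \eqref{recursion} and summing over the gaps.
\end{proof}

The next lemma says that the whole past of an orbit is almost independent of its whole distant future. Put
\[
\delta^\pm(x,x')=\sup_{t\ge0}|\varphi_{\pm t}x-\varphi_{\pm t}x'| .
\]

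\begin{lemma}\label{decouple}
Let $\Phi\colon\M\times\M\to\RR$ be a Borel function with $|\Phi(x,y)-\Phi(x',y')|\le\delta^-(x,x')+\delta^+(y,y')$. Then, for all $t\ge0$,
\[
\Big|\int\Phi(x,\varphi_tx)\,dm(x)-\iint\Phi\,dm\,dm\Big|\le Ce^{-ct},
\]
where $C$ and $c$ do not depend on $\Phi$.
\end{lemma}

\begin{proof}
After subtracting a constant, $|\Phi|\le C$. Let $(\psi_i)$ be a smooth partition of unity with compact supports in the boxes of (F4). Let $\zeta_i\ge0$ be a nonzero smooth function with compact support in the factor $U$ of the $i$-th box. For a bounded function $h$, define on that box
\[
\A_ih(u,s)=\zeta_i(u)\,\frac{\int(\psi_ihJ)(u',s)\,du'}{\int\zeta_i(u')J(u',s)\,du'} .
\]
Extend it by zero, and put $\A=\sum_i\A_i$. This linear operator has three properties.
\begin{itemize}
\item It is bounded in the supremum norm.
\item On each plaque of the $i$-th box, $\A_ih$ and $\psi_ih$ have the same integral against $J\,du$.
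\item If $h$ is bounded and Lipschitz for $\delta^+$, then $\A h$ is H\"older on $\M$, with norm controlled by these two bounds. Indeed, $\delta^+(y,y')\le C|y-y'|$ on each set $\{u\}\times S$, so $h(u,s)$ is H\"older in $s$, uniformly in $u$.
\end{itemize}

Let $\Phi_1$ be obtained by applying $\A$ to the second variable of $\Phi$. Write $\int\Phi(x,\varphi_tx)\,dm=\sum_i\int\psi_i(y)\Phi(\varphi_{-t}y,y)\,dm(y)$. As $y$ runs over a plaque, $\varphi_{-t}y$ moves by at most $Ce^{-\chi t}$ in the metric $\delta^-$. So we may freeze the first variable on each plaque, use the second property, and release it again. This gives
\[
\int\Phi(x,\varphi_tx)\,dm=\int\Phi_1(x,\varphi_tx)\,dm+O(e^{-ct}),\qquad\iint\Phi_1=\iint\Phi .
\]
The function $\Phi_1$ is $C$-Lipschitz for $\delta^-$ in its first variable and H\"older in its second.

Now apply the corresponding operator of the reversed flow to the first variable. As $x$ runs over a strong stable plaque, $\varphi_tx$ moves by at most $Ce^{-\chi t}$. The same argument replaces $\Phi_1$ by a function $\Phi_2$ that is $\alpha$-H\"older in both variables, for some $\alpha>0$, with norm at most $C$.

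Finally, take a partition of unity $(\phi_k)$ made of $C\epsilon^{-d}$ functions, each $C\epsilon^{-1}$-Lipschitz and supported in a ball $B(x_k,\epsilon)$. Then $\Phi_2(x,y)=\sum_k\phi_k(x)\Phi_2(x_k,y)+O(\epsilon^\alpha)$. Applying (A1) to each term gives a total error of at most $C(\epsilon^\alpha+\epsilon^{-d-1}e^{-ct})$. We choose $\epsilon=e^{-c't}$ with $c'$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{blocks}]
Let $s_i=(i-1)(b+b')\Delta$ and $\ell'=(b-1)\Delta$. Give $\M^N$ the metric
\[
\max_{i\le N}\ \sup_{0\le t\le\ell'}|\varphi_tz_i-\varphi_tz_i'|,
\]
and let $\Psi$ be $1$-Lipschitz for this metric. Fix $i\ge2$ and $y_{i+1},\dots,y_N$, and put $e=s_{i-1}+\ell'$. The function
\[
\Phi(x,y)=\Psi(\varphi_{s_1-e}x,\dots,\varphi_{s_{i-1}-e}x,\,y,\,y_{i+1},\dots,y_N)
\]
satisfies the hypothesis of Lemma \ref{decouple}, and $s_i-e\ge G$. So we can replace the entries of $(\varphi_{s_i}x_0)_{i\le N}$ by independent points one at a time, starting from the last. Each replacement changes the expectation of $\Psi$ by at most $Ce^{-cG}$.

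By Kantorovich--Rubinstein duality, $(\varphi_{s_i}x_0)_i$ and $(y_i)_i$ can be coupled so that their expected distance is at most $CNe^{-cG}$. The same holds for the short blocks, which are separated by times at least $\ell\ge G$. Glue the two couplings along $x_0$. Since $G=(\log n)^2$, outside a negligible event every point of $\XX_n$ is within $n^{-p-3}$ of the corresponding point of $\YY_n$. An optimal path has distinct vertices, and so contributes at most $n+1$ terms. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{crude}]
Let $B$ be a ball of radius $\ell r$ in $\M$. The expected number of points of a long block in $B$ is at least $cb\ell^d/n$. Within a time interval of length $t_0$, the visits of an orbit to $B$ are confined to an interval of length $C\ell r$. Since $\Delta\ge c_0r$, a block has at most $C\ell^2$ points in $B$. As $d\ge3$, it meets $B$ with probability at least $cb\ell/n$.

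The set $\YY_n$ contains $N-1$ independent long blocks, so it misses $B$ with probability at most $e^{-c\ell}$. A union bound over an $\ell r$-net gives the first claim. For the second, follow a shortest geodesic from $x$ to $y$ through nearby points of $\YY_n$. This takes at most $C(1+|x-y|/(\ell r))$ steps, each of length at most $C\ell r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{poisson}]
Extend $(y_i)$ to an infinite independent sequence. Let $N'$ be an independent Poisson variable with mean $N-N^{2/3}$, and put $b''=b-\lceil1/\Delta\rceil$. For each $i\le N'$, keep the last of the points $\varphi_{j\Delta}y_i$, $0\le j<b''$, that lies in $\Omega$, if there is one. The points that are kept form a Poisson process.

Let $E\subseteq\Omega^\circ$. The point kept from the $i$-th block lies in $E$ exactly when one of the $b''$ disjoint events $\{\varphi_{j\Delta}y_i\in E\}$ occurs. So the intensity on $\Omega^\circ$ is $(N-N^{2/3})b''m=(1-o(1))nm$, and we obtain $\Xi$ by restriction and thinning. Outside a negligible event $N'\le N-1$. In that case each point of $\Xi$ belongs to $\YY_n$, together with its next $\lceil1/\Delta\rceil$ images under $\varphi_\Delta$.
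\end{proof}

\end{document}
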